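# Strong Duality for Convex Tube MPC via Diffusively Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based model predictive control (MPC) usually restricts its tubes to convex cross-sections, which can be certified by a min-max differential inequality. We determine what this restriction costs for nonlinear input-affine systems with bounded, Lipschitz dynamics and a compact convex control set. On a finite horizon, and up to an arbitrarily small tolerance, a convex tube fits inside a constraint set if and only if every network of copies of the system, diffusively coupled through the full state, can be kept in that set. For each tolerance, one fixed undirected graph with constant disturbances forces the existence of the tube, even when a central controller knows all data in advance. For monotone Lipschitz costs, this gives a duality without gap between convex tube optimization, with vanishing constraint tolerance, and deterministic open-loop control of networks. In the worst case over networks, decentralized memoryless feedback therefore comes arbitrarily close to clairvoyant centralized control. For fixed dimensions, bounds and horizon, weighted directed networks with $\exp(\mathrm{poly}(1/\epsilon))$ agents give accuracy $\epsilon$, and $\exp(\Omega(1/\epsilon))$ agents can be necessary. With compact constraints and a disturbance margin, the feasibility result extends to the infinite horizon.

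## 1 Introduction

Robust model predictive control (MPC) optimizes over feedback policies, so that constraints hold under every admissible disturbance. Scenario trees represent these policies explicitly, at a cost that is exponential in the horizon [2]. Tube-based methods optimize a robust forward invariant tube (RFIT) instead, that is, a time-varying set in which some feedback law can hold the state [3]. The cross-sections are nearly always taken to be convex, for linear systems [4] and for nonlinear ones [5].

Villanueva, Quirynen, Diehl, Chachuat and Houska [1] gave a continuous-time framework for such tubes. Their min-max differential inequality is a condition on the support function of the cross-sections, and it needs no parameterization of the feedback law. One source of conservatism remains however finely the convex sets are represented, namely convexity itself.

Existing tools do not measure this loss. Converse theorems for safety produce certificates that need not be convex [6], and there are stable nonlinear systems with no smooth convex Lyapunov function [7]. Scenario trees and Bellman relaxations [8] bound the performance of *all* causal policies, as information relaxations do in stochastic control [9]. They therefore cannot certify that convex tubes fail on a problem that a nonconvex tube solves.

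Convex sets have a distinguished role in a second subject. Convex invariant sets of a vector field remain invariant when equal diffusion is added to all components [10], and convexity is necessary for a *given* region to have this property [11]. Similarly, the attainable region of reactor design is the smallest set that contains the feed and is closed under reaction and mixing [12,13]. These results involve no controller acting against the mixing. Network control does involve one, and sufficient conditions are known for guarantees that survive changes of size or topology [14,15]. It is not apparent that convexity should be necessary there. A central controller that knows the network can treat each agent differently, and it only has to protect the states that actually occur.

This paper shows that convex tubes are nevertheless necessary, and uses this to construct an exact dual of the convex tube problem. The main result is the construction of a fixed finite network with the following property: *whatever inputs are applied, the states of its agents fill a convex RFIT, up to a prescribed tolerance.* The network depends on the dynamics only through a bound and a Lipschitz constant. This has two consequences.

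- For a single system, the conservatism of convex tubes is exactly the price of robustness against diffusive coupling. Every strict lower bound on the optimal tube cost has a deterministic open-loop certificate.
- For networks of arbitrary size and topology, the inequality of [1] is not conservative. The worst-case problem reduces to a tube problem in the state space of one agent.

The proof combines the discrete stable bridges of Krasovskii and Subbotin [16], the alternation of reaction and mixing in [12], and the tanks-in-series approximation of a delay [17]. The difficulty is to make them work with fixed, symmetric weights against inputs that are chosen after the network is known.

Sect. 2 formulates the two problems, and Sect. 3 relates tubes to networks. Sect. 4 treats duality, the size of certificates and the infinite horizon. Sect. 5 works out an example and Sect. 6 concludes.

**Notation and preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The nonempty compact subsets of $\mathbb R^n$ form the space $\mathbb K^n$, with Hausdorff distance $d_{\rm H}$, and the convex ones form $\mathbb K^n_C$. The support function of $Z$ is $V[Z](c):=\max_{z\in Z}c^{\sf T}z$. An $\epsilon$-net of a set is a subset that comes within distance $\epsilon$ of each of its points. Gradients are taken with respect to the state, and all signals are measurable.

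## 2 Problem Formulation

On a horizon $[0,T]$, consider the system

$$\dot x=f(x,w)+G(x)u=:g(x,u,w),\qquad u(t)\in U,\quad w(t)\in W,\quad x(0)\in X_0. \tag{1}$$

**Assumption 1.** We have $U\in\mathbb K_C^{n_u}$, $W\in\mathbb K^{n_w}$ and $X_0\in\mathbb K_C^n$. The functions $f,G$ are locally Lipschitz, and there are $L,M>0$ with

$$\|g(x,\nu,\omega)\|\le M,\qquad \|g(x,\nu,\omega)-g(x',\nu,\omega')\|\le L\big(\|x-x'\|+\|\omega-\omega'\|\big)$$

for all $x,x'\in\mathbb R^n$, $\nu\in U$ and $\omega,\omega'\in W$.

This assumption holds throughout. If the state constraints are bounded, the global bounds can be arranged by cutting off $g$ away from them. In MPC, $X_0$ is the singleton containing the measured state. Define

$$H(\xi,c):=\min_{\nu\in U}\max_{\omega\in W}c^{\sf T}g(\xi,\nu,\omega).$$

The minimum and maximum commute, because $\nu$ and $\omega$ enter separate terms.

**Definition 1.** A $d_{\rm H}$-Lipschitz function $Y:[0,T]\to\mathbb K_C^n$ with $X_0\subseteq Y(0)$ is an *admissible tube* if, for every $c\ne0$, the function $c^{\sf T}x$ has a unique maximizer $\xi_Y(t,c)$ on each $Y(t)$, and

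$$\dot V[Y(t)](c)\ \ge\ H(\xi_Y(t,c),c)\qquad\text{for a.e. }t. \tag{2}$$

This is the min-max differential inequality of [1] for strictly convex cross-sections. Remark 1 below deals with other convex sets. The tubes that we construct have more structure.

**Definition 2.** A *regular tube* has the form $Y(t)=\{x\mid\Phi(t,x)\le0\}$, with $X_0\subseteq Y(0)$. Here $\Phi$ is smooth, its Hessian in $x$ is uniformly positive definite, and $\min_x\Phi(t,x)<0$ for every $t$. Moreover, there is a locally Lipschitz feedback $\mu:[0,T]\times\mathbb R^n\to U$ with

$$\partial_t\Phi(t,x)+\nabla\Phi(t,x)^{\sf T}g(x,\mu(t,x),\omega)<0\qquad\text{whenever }\Phi(t,x)=0,\ \omega\in W. \tag{3}$$

Regular tubes are admissible. Indeed, $\xi_Y$ solves $\Phi=0$ and $\nabla\Phi=\rho c$ with $\rho>0$, so it is smooth by the implicit function theorem. Differentiating $\Phi(t,\xi_Y)=0$ gives $\dot V[Y(t)](c)=-\partial_t\Phi/\rho$, and (3) implies (2).

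**Assumption 2.** The constraint set $F\subseteq\mathbb R^n$ is closed. The cost $J$ is a real-valued functional on continuous maps $[0,T]\to\mathbb K^n$. There is $L_J\ge0$ such that, for all $\epsilon\ge0$,

$$Y(t)\subseteq Y'(t)+\epsilon B\ \text{ for all }t\quad\Longrightarrow\quad J(Y)\le J(Y')+L_J\epsilon .$$

An example is $J(Y)=\int_0^T\max_{Y(t)}\ell\,{\rm d}t+\max_{Y(T)}\ell_T$ with Lipschitz functions $\ell,\ell_T$. Neither these functions nor $F$ need be convex. With $\inf\emptyset=+\infty$, the convex tube problem is

$$P(\epsilon):=\inf\{J(Y)\mid Y\text{ admissible},\ Y(t)\subseteq F+\epsilon B\ \ \forall t\},\qquad P^*:=\lim_{\epsilon\downarrow0}P(\epsilon). \tag{4}$$

A *network* $\mathcal N$ consists of finitely many copies of (1), called agents, coupled by

$$\dot x_i=g(x_i,u_i,w_i)+\sum_{j=1}^N a_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N. \tag{5}$$

Its data are integrable weights $a_{ij}\ge0$, disturbances $w_i:[0,T]\to W$ and initial states $x_i(0)\in X_0$. We use two subclasses.

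- A network is *static* if its weights and disturbances are constant in time.
- For $\kappa>0$, a *$\kappa$-graph network* is a static network whose weights equal $\kappa$ on the edges of a connected simple undirected graph and vanish elsewhere.

Given controls $u_i:[0,T]\to U$, let $X^u(t):=\{x_1(t),\dots,x_N(t)\}$. The coupling cannot increase the norm of an agent whose norm is largest. Hence

$$X^u(t)\subseteq RB,\qquad R:=\max_{x\in X_0}\|x\|+MT. \tag{6}$$

Each network defines a deterministic optimal control problem,

$$D(\mathcal N):=\inf_u\{J(X^u)\mid X^u(t)\subseteq F\ \ \forall t\}. \tag{7}$$

Problem (7) has no uncertainty and no causality constraint. All inputs are chosen jointly, with full knowledge of the data.

## 3 Characterization of Convex Tubes by Networks

The first theorem passes from tubes to networks. Its second part is a version of the maximum principle of [10].

**Theorem 1.**

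1. For every admissible tube $Y$ and every $\epsilon>0$, there is a regular tube $Y'$ with $Y'(t)\subseteq Y(t)+\epsilon B$ for all $t$.
2. Let $Y$ be a regular tube with feedback $\mu$, and apply $u_i=\mu(t,x_i)$ in any network. If all agents lie in the tube at some time, then they remain in it until time $T$.

*Proof.* See Appendix B. ∎

Taking $N=1$ shows that regular tubes are RFITs. The feedback uses no information about the other agents, the weights or the disturbances.

**Remark 1.** Strict convexity entails no loss in (4). Let $Y:[0,T]\to\mathbb K_C^n$ satisfy $X_0\subseteq Y(0)$. Suppose only that, from every point of the tube and for every constant disturbance, some control keeps the state in $Y$. This covers every convex RFIT whose closed loop has solutions, including polytopic ones. Appendix B shows that part 1 holds for such $Y$ too.

On the other hand, uniqueness of the maximizer cannot simply be dropped from Definition 1, because an inequality that holds for each direction at almost every time overlooks rotating faces. For example, take $\dot z=\mathrm iz+1-|z|^2$ in the complex plane. The segment $[-e^{\mathrm it},e^{\mathrm it}]$ satisfies (2), for each $c$, at all but isolated times. Yet the solution with $z(\pi/2)=0$ leaves it immediately.

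The main result is the converse.

**Theorem 2.** Fix $L,M,W,X_0,T$, and let $\epsilon\in(0,1]$ and $\kappa>0$. There exist

- (a) a static network with at most $\exp(C\epsilon^{-2n-2})$ agents, where $C$ depends only on the fixed data, and
- (b) a $\kappa$-graph network,

each with the following property. For all $f,G,U$ satisfying Assumption 1 with these data, and for every control $u=(u_1,\dots,u_N)$, there is a regular tube $Y$ such that

$$Y(t)\subseteq X^u(t)+\epsilon B\qquad\text{for all }t\in[0,T]. \tag{8}$$

*Proof.* See Appendix C. ∎

No convex hull is taken in (8): every point of the tube is close to an actual agent. Thus a single open-loop trajectory of this network yields a convex tube and a feedback law. By Theorem 1, that law protects all networks against all time-varying disturbances.

The construction has three ingredients. First, a long chain of agents acts as a delay line, which transports its input for a time $\Delta$ while exposing it to one disturbance value. Whatever the agents in the chain do, the result is approximately one Euler step of (1). Second, the chains are fed by convex combinations of earlier outputs, and enough combinations are wired in to cover the convex hull for every choice of controls. The controls can imprint fast oscillations on these outputs, so later chains are made geometrically longer. Third, directed links are reproduced in an undirected graph by replacing agents with cliques of very different sizes.

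**Remark 2.** Controls are averaged along chains and over cliques, which uses input-affinity and the convexity of $U$. The proofs also use that the coupling acts equally on all state components. The size bound in (a) is not claimed for the much larger graph in (b).

## 4 Duality for Tube-Based MPC

**Theorem 3.** Under Assumptions 1 and 2, for every $\kappa>0$,

$$P^*\ =\ \sup_{\text{networks }\mathcal N}D(\mathcal N)\ =\ \sup_{\kappa\text{-graph networks }\mathcal N}D(\mathcal N),$$

where the value $+\infty$ is allowed. Moreover, either network $\mathcal N_\epsilon$ of Theorem 2 satisfies

$$P(\epsilon)-L_J\epsilon\ \le\ D(\mathcal N_\epsilon)\ \le\ P^*. \tag{9}$$

*Proof.* Fix a network. Its controlled trajectories form a compact subset of $C([0,T])$. Indeed, they are bounded and equicontinuous, the $U$-valued controls are weak-$*$ compact, and the integral form of (5) passes to the limit because it is affine in $u$.

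Let $p>P^*$ be real. For every $\epsilon>0$ there is an admissible tube in $F+\epsilon B$ with cost below $p$. Theorem 1 gives a trajectory of the network in $F+2\epsilon B$ with cost at most $p+L_J\epsilon$. A limit point as $\epsilon\downarrow0$ is feasible for (7) and has cost at most $p$. Therefore $D(\mathcal N)\le P^*$.

Conversely, let $u$ be feasible for $\mathcal N_\epsilon$. The tube in (8) lies in $F+\epsilon B$ and has cost at most $J(X^u)+L_J\epsilon$. This proves (9), and letting $\epsilon\downarrow0$ completes the proof. ∎

**Corollary 4.** For closed $F$ and any $\kappa>0$, the following are equivalent on $[0,T]$.

1. For every $\epsilon>0$, some admissible tube lies in $F+\epsilon B$.
2. For every $\epsilon>0$, a single locally Lipschitz law $u_i=\mu(t,x_i)$ keeps all networks in $F+\epsilon B$.
3. Every $\kappa$-graph network can be kept in $F$ by some open-loop control.

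*Proof.* Theorem 1 gives 1⇒2, compactness of the trajectory set gives 2⇒3, and Theorem 2 gives 3⇒1. ∎

Statements 2 and 3 describe very different information structures. In 2, each agent knows only the time and its own state, while weights and disturbances vary arbitrarily. In 3, the data are constant and known to a central planner. Communication, memory, preview and knowledge of the graph may all help on a particular network. By Theorems 1 and 3, they cannot improve the worst case over networks, in feasibility or in cost, beyond an arbitrarily small tolerance.

The next theorem shows that exponentially many agents can be needed. This remains so if the network is tailored to the system and has time-varying data.

**Theorem 5.** For every integer $K\ge1$, there is a problem satisfying Assumptions 1 and 2, with $n=3$, $L=M=3$, $T=L_J=1$, $U=W=[-1,1]$, $X_0=\{0\}$ and $F=\mathbb R^3$, such that $P^*=1/(4K)$ and

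$$D(\mathcal N)\le\sqrt{\frac{2\ln N}{K}}\;P^*$$

for every network with $N$ agents. In particular, a duality gap of at most $\epsilon=1/(8K)$ requires $N\ge\exp(1/(64\epsilon))$.

*Proof.* See Appendix D. ∎

Recursive feasibility in MPC calls for a tube that can be continued indefinitely. One exists when the networks are feasible with a margin.

**Theorem 6.** Let $F$ be compact and $\kappa,\eta>0$. Consider the system $\dot x=g(x,u,w)+\eta v$ with disturbance $(w,v)\in W\times B$. Suppose that each of its $\kappa$-graph networks can be kept in $F$, on each finite horizon, by some open-loop control. Then, for every $\epsilon>0$, there are times $0\le\tau_1<\tau_2$ and a regular tube $Y$ for (1) on $[0,\tau_2]$ with

$$Y(t)\subseteq F+\epsilon B\quad\text{for all }t,\qquad Y(\tau_2)\subseteq Y(\tau_1).$$

Repeating its feedback on $[\tau_1,\tau_2)$ periodically keeps every network of copies of (1), with locally integrable weights, in $F+\epsilon B$ for all $t\ge0$.

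*Proof.* See Appendix E. ∎

## 5 Analytical Case Study

Small networks can already give nearly exact bounds. Consider an oscillator with uncertain frequency and state $(z,y)\in\mathbb C\times\mathbb R$,

$$\dot z=\mathrm i(w+u)z,\qquad \dot y=1-|z|^2,\qquad |w|\le2,\quad |u|\le1,\quad (z,y)(0)=(1,0).$$

There are no state constraints, and $J(Y)$ is the largest value of $y$ on $Y(T)$. Every network stays in $\{|z|\le1\}$, so a cutoff outside this set gives Assumption 1.

A single oscillator has $|z|\equiv1$ and $y\equiv0$. Its optimal robust cost is therefore zero. We claim that

$$T-5\le P^*\le T. \tag{10}$$

In every network, $\max_iy_i(t)\le t$. Theorem 3 then gives the upper bound.

For the lower bound, join two agents by an edge of weight one, with $w_1=2$ and $w_2=-2$. Their frequency difference $\Omega:=4+u_1-u_2$ lies in $[2,6]$. Put

$$E:=|z_1|^2+|z_2|^2,\qquad S:=|z_1-z_2|^2,\qquad I:=\operatorname{Im}(z_1\bar z_2).$$

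Direct differentiation gives

$$\dot E=-2S,\qquad \dot I=\tfrac12\Omega(E-S)-2I.$$

Since $2|I|\le|z_1-z_2|\,|z_1+z_2|\le\sqrt{2SE}\le S+E/2$, we get $\dot I\ge E/2-4S$. Moreover $\int_0^TS\,{\rm d}t\le1$, $I(0)=0$ and $|I|\le1$. Hence $\int_0^TE\,{\rm d}t\le10$ for all controls, and

$$y_1(T)+y_2(T)=2T-\int_0^TE\,{\rm d}t\ \ge\ 2T-10 .$$

Thus $D(\mathcal N)\ge T-5$, which proves (10).

Two agents determine the best cost of all convex tubes to within an additive constant, on every horizon. The loss due to convexity grows linearly in $T$, and no refinement of the convex sets can remove it. This loss is realized by an actual coupled system, through the mechanism of amplitude death in detuned oscillators [19].

## 6 Conclusions

For input-affine systems satisfying Assumption 1, the min-max differential inequality characterizes, up to an arbitrarily small tolerance, what can be guaranteed over all networks with full-state diffusive coupling. Deterministic network problems form an exact dual of convex tube optimization, and decentralized feedback approaches their worst-case value. The dual certificates can be exponentially large, so the result is not an efficient algorithm in general. The optimal exponent in Theorem 2(a), and the appropriate class of tubes for coupling through only part of the state, are left open.

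## Appendix A. Construction of Regular Tubes

This appendix turns a discrete sequence of convex sets into a regular tube. It adapts the distance-function argument of [16] and the smoothing used in converse Lyapunov theorems [18] so that both preserve convexity.

Let $\Delta=T/K$ and $t_k=k\Delta$. A sequence $Z_0,\dots,Z_K\in\mathbb K_C^n$ has *Euler error* $\vartheta\ge0$ if

$$\forall k<K,\ \forall z\in Z_k,\ \forall\omega\in W,\ \exists\nu\in U:\qquad z+\Delta g(z,\nu,\omega)\in Z_{k+1}+\vartheta\Delta B. \tag{11}$$

A $d_{\rm H}$-Lipschitz map $Z:[0,T]\to\mathbb K_C^n$ has *defect* $\alpha\in\mathbb R$ if the Lipschitz function $\delta(t,x):=\operatorname{dist}(x,Z(t))$ satisfies

$$\partial_t\delta+H(x,\nabla\delta)\le L\delta+\alpha\qquad\text{a.e. on }\{\delta>0\}. \tag{12}$$

On $\{\delta>0\}$, the gradient $\nabla\delta$ is the unit vector pointing from the nearest point of $Z(t)$ to $x$. It is jointly continuous in $(t,x)$, because that nearest point is unique.

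**Lemma 7.** If $Z_0,\dots,Z_K$ has Euler error $\vartheta$, then there is a map $Z$ with defect $\alpha=\vartheta+L(M+\vartheta)\Delta$ such that $Z(0)=Z_0$ and

$$Z(t)\subseteq Z_k+(M+\vartheta)\Delta B\qquad\text{for }t\in[t_k,t_{k+1}].$$

*Proof.* Put $M':=M+\vartheta$. Starting from $Z(0)=Z_0$, define recursively

$$C_k:=\{(z,v)\mid z\in Z(t_k),\ \|v\|\le M',\ z+\Delta v\in Z_{k+1}\},$$

$$Z(t_k+s):=\{z+sv\mid(z,v)\in C_k\},\qquad 0\le s\le\Delta.$$

By induction, $Z(t_k)\subseteq Z_k$. By (11), every $z\in Z(t_k)$ occurs in some pair of $C_k$, so the definition is consistent at $s=0$. All these sets are compact and convex, $Z$ is $M'$-Lipschitz, and the stated inclusion holds.

Let $\delta$ be positive and differentiable at $(t,x)$, where $t=t_k+s$ and $0<s<\Delta$. Write the point of $Z(t)$ nearest to $x$ as $z+sv$ with $(z,v)\in C_k$. Given $\omega\in W$, condition (11) provides $\nu\in U$ and $v'$ with $(z,v')\in C_k$ and $\|v'-g(z,\nu,\omega)\|\le\vartheta$. For small $s'>0$, convexity of $C_k$ gives

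$$z+sv+s'v'=z+(s+s')\,\frac{sv+s'v'}{s+s'}\in Z(t+s').$$

Hence $\delta(t+s',x+s'v')\le\delta(t,x)$, and so $\partial_t\delta+\nabla\delta^{\sf T}v'\le0$. Since $\|x-z\|\le\delta+M'\Delta$, it follows that

$$\partial_t\delta+\nabla\delta^{\sf T}g(x,\nu,\omega)\le L\delta+\alpha .$$

Such a $\nu$ exists for every $\omega$, which proves (12). ∎

**Lemma 8.** Let $Z$ have defect $\alpha$. Let $r$ be a smooth positive function on $[0,T]$ with $\dot r>Lr+\alpha$, and let $0<\gamma<\min r$. If $X_0\subseteq Z(0)+(r(0)-\gamma)B$, then there is a regular tube with

$$Z(t)+(r(t)-\gamma)B\ \subseteq\ Y(t)\ \subseteq\ Z(t)+(r(t)+\gamma)B .$$

*Proof.* For $t>T$, set $Z(t):=Z(T)+(M+|\alpha|)(t-T)B$. This extension still satisfies (12). Let $\rho_\sigma$ be a smooth probability density with compact support in $(0,\sigma)\times\sigma B$, and define

$$\delta_\sigma(t,x):=\int\delta(t+s,x+y)\rho_\sigma(s,y)\,{\rm d}s\,{\rm d}y,\qquad \Phi(t,x):=\delta_\sigma(t,x)+\sigma\|x\|^2-r(t).$$

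The function $\Phi$ is smooth. Its Hessian in $x$ is at least $2\sigma$ times the identity, since $\delta$ is convex in $x$.

We have $|\delta_\sigma-\delta|=O(\sigma)$ uniformly. So, for small $\sigma$, the inequality $\Phi\le0$ implies $\delta\le r+\gamma$. On that bounded set, $\Phi=\delta-r+O(\sigma)$, and therefore $\Phi<0$ wherever $\delta\le r-\gamma$. This gives both inclusions. It also places the zero set of $\Phi$ in the compact shell $\{|\delta-r|\le\gamma\}$, on which $\delta>0$.

As $\sigma\to0$, we have $\nabla\Phi\to\nabla\delta$ uniformly on this shell. Near the shell, (12) bounds $\partial_t\delta$ almost everywhere by the continuous function $L\delta+\alpha-H(x,\nabla\delta)$. Average this bound, and use that $\delta=r+O(\sigma)$ where $\Phi=0$. Uniformly on $\{\Phi=0\}$, we obtain

$$\partial_t\Phi+H(x,\nabla\Phi)\le Lr+\alpha-\dot r+o(1).$$

Fix $\sigma$ so small that the right-hand side is uniformly negative.

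Finally, for $\beta>0$, let $\mu(t,x)$ be the projection of $-\beta G(x)^{\sf T}\nabla\Phi(t,x)$ onto $U$. This function is locally Lipschitz and minimizes $\nabla\Phi^{\sf T}G\nu+\|\nu\|^2/(2\beta)$ over $U$. Hence

$$\max_{\omega\in W}\nabla\Phi^{\sf T}g(x,\mu,\omega)\le H(x,\nabla\Phi)+\max_{\nu\in U}\frac{\|\nu\|^2}{2\beta},$$

and (3) holds for large $\beta$. ∎

**Corollary 9.** Let $Z_0,\dots,Z_K$ have Euler error $\vartheta$, and let $X_0\subseteq Z_0+\Delta B$. Then there is a regular tube with $Y(t)\subseteq Z_k+\varrho B$ on $[t_k,t_{k+1}]$, where

$$\varrho:=(M+\vartheta+1)\Delta+\big(\vartheta+L(M+\vartheta)\Delta+2\Delta\big)e^{(L+1)T}.$$

*Proof.* Apply Lemma 7, and then Lemma 8 with $r(t)=(\alpha+2\Delta)e^{(L+1)t}$ and $\gamma=\Delta$. ∎

## Appendix B. Proof of Theorem 1

Step S1 proves the approximation statement, and Step S2 proves invariance.

**S1.** Put $Z_k:=Y(t_k)$. Let $\theta(\Delta)$ be the supremum of $\|z-\xi_Y(\tau,c)\|$ over all unit vectors $c$, times $|\tau-t|\le\Delta$, and points $z\in Y(t)$ with $c^{\sf T}z\ge V[Y(t)](c)-2M\Delta$. Compactness, continuity of $Y$ and uniqueness of maximizers imply that $\theta(\Delta)\to0$ as $\Delta\to0$.

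Integrating (2) gives

$$V[Z_{k+1}](c)\ge V[Z_k](c)+\int_{t_k}^{t_{k+1}}H(\xi_Y(\tau,c),c)\,{\rm d}\tau .$$

For every unit vector $c$ and every $z\in Z_k$, it follows that

$$c^{\sf T}z+\Delta H(z,c)\le V[Z_{k+1}](c)+L\theta(\Delta)\Delta .$$

If $c^{\sf T}z<V[Z_k](c)-2M\Delta$, this holds because $|H|\le M$. Otherwise it holds because $H(\cdot,c)$ is $L$-Lipschitz.

For each $\omega$, the compact convex sets $z+\Delta g(z,U,\omega)$ and $Z_{k+1}+L\theta(\Delta)\Delta B$ therefore cannot be strictly separated, so they intersect. Thus the sequence has Euler error $L\theta(\Delta)$. Since $Y$ is Lipschitz, Corollary 9 with small $\Delta$ proves part 1.

Now let $Y$ be as in Remark 1. Given $z\in Y(t_k)$ and $\omega$, take a control that keeps the state in $Y$, and let $\nu$ be its average over $[t_k,t_{k+1}]$. This gives (11) with $\vartheta=LM\Delta$. The same trajectories show that $Y(t_k)\subseteq Y(t)+M\Delta B$ on this interval. Corollary 9 applies again.

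**S2.** By compactness, the strict inequality in (3) holds on $\{0\le\Phi\le b\}$ for some $b>0$. The function $\phi(t):=\max_i\Phi(t,x_i(t))$ is absolutely continuous. For almost every $t$, its derivative equals that of $\Phi(t,x_i(t))$ for a maximizing index $i$. For this index, convexity gives

$$\nabla\Phi(t,x_i)^{\sf T}(x_j-x_i)\le\Phi(t,x_j)-\Phi(t,x_i)\le0\qquad\text{for all }j.$$

Hence $\dot\phi\le0$ almost everywhere on $\{0\le\phi\le b\}$. Once $\phi$ is nonpositive, it cannot become positive. ∎

## Appendix C. Proof of Theorem 2

We first analyze one chain under arbitrary controls.

**Lemma 10.** Let $\xi:[0,T]\to\mathbb R^n$ be $\Lambda$-Lipschitz, with $\Lambda\ge M$. Let $0<\Delta\le1$, let $m$ be an integer with $\sqrt m\ge\Lambda/(M\Delta)$, and put $\lambda:=m/\Delta$. For $\omega\in W$ and any $U$-valued controls, let $y_0:=\xi$ and

$$\dot y_j=g(y_j,u_j,\omega)+\lambda(y_{j-1}-y_j),\qquad y_j(0)=\xi(0),\qquad j=1,\dots,m. \tag{13}$$

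For $\tau\in[0,T-\Delta]$ and $z:=\xi(\tau)$, the following hold.

1. At each $t\in[\tau,\tau+\Delta]$, one of $y_1(t),\dots,y_m(t)$ is within $3M\Delta$ of $z$.
2. For some $\nu\in U$, we have $\|y_m(\tau+\Delta)-z-\Delta g(z,\nu,\omega)\|\le(2+4L)M\Delta^2$.
3. The function $y_m$ is $(\Lambda+4M\sqrt m)$-Lipschitz.

*Proof.* For negative times, extend $\xi$ and all $y_j$ by $\xi(0)$, and extend the controls by a fixed element of $U$. Let $g_j(t):=g(y_j(t),u_j(t),\omega)$ on $[0,T]$, and $g_j(t):=0$ elsewhere.

Let $S_l$ be the $l$-th arrival time of a Poisson process with rate $\lambda$. Variation of constants gives $y_j(t)=\mathbb E[y_{j-1}(t-S_1)+\lambda^{-1}g_j(t-S_1)]$. Iterating,

$$y_j(t)=\mathbb E\,\xi(t-S_j)+\frac1\lambda\sum_{l=1}^j\mathbb E\,g_{j+1-l}(t-S_l),\qquad t\le T. \tag{14}$$

The variable $S_l$ has mean $l/\lambda$ and variance $l/\lambda^2$. By the choice of $m$, for $l\le m$,

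$$\Lambda\,\mathbb E|S_l-l/\lambda|\le\Lambda\Delta/\sqrt m\le M\Delta^2,\qquad \Lambda/\lambda\le M\Delta^2. \tag{15}$$

Consequently,

$$\|y_j(t)-\xi(t-j/\lambda)\|\le M\Delta^2+M\Delta\le2M\Delta\qquad\text{for all }t\le T. \tag{16}$$

For part 1, choose $j\in\{1,\dots,m\}$ with $|t-\tau-j/\lambda|\le1/\lambda$, and use (15) and (16).

For part 2, put $t:=\tau+\Delta$ and

$$\nu:=\frac1m\sum_{l=1}^m\mathbb E\,u_{m+1-l}(t-S_l)\ \in U .$$

Since $g$ is affine in the control,

$$\Delta g(z,\nu,\omega)=\frac1\lambda\sum_{l=1}^m\mathbb E\,g\big(z,u_{m+1-l}(t-S_l),\omega\big).$$

By (16) and (15),

$$\mathbb E\|y_{m+1-l}(t-S_l)-z\|\le2M\Delta+\Lambda\,\mathbb E|S_l-(l-1)/\lambda|\le4M\Delta .$$

Compare with (14), recalling that $g_j$ vanishes at negative times. The error in part 2 is at most

$$M\Delta^2+4LM\Delta^2+\frac M\lambda\sum_{l=1}^m\mathbb P(S_l>\Delta).$$

Let $\Pi$ be the number of arrivals in $[0,\Delta]$, which has mean and variance $m$. The last sum equals $\mathbb E(m-\Pi)^+\le\sqrt m$. Since $M\sqrt m/\lambda\le M\Delta^2$, part 2 follows.

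For part 3, note that the density of $S_l$ is unimodal, with maximum

$$\lambda\,\frac{(l-1)^{l-1}e^{-(l-1)}}{(l-1)!}\le\frac{\lambda}{\sqrt l}.$$

This is immediate for $l=1$ and follows from Stirling's inequality for $l\ge2$. The total variation of the density on $\mathbb R$ is thus at most $2\lambda/\sqrt l$. Its convolution with a function bounded by $M$ is $2M\lambda/\sqrt l$-Lipschitz. Now use (14) and $\sum_{l\le m}l^{-1/2}\le2\sqrt m$. ∎

The proof of the theorem has four steps. We build a directed network (S1), extract convex sets from any of its trajectories (S2), pass to an undirected graph (S3), and choose the step size (S4).

**S1.** Let $\Delta=T/K\le1$. Choose a $\Delta$-net $W_\Delta$ of $W$ with $O(\Delta^{-n_w})$ points. With $R$ as in (6), set

$$q:=\lceil(1+2R/\Delta^2)^n\rceil,\qquad p:=q\,|W_\Delta|,\qquad d:=1+\lceil2nR/\Delta^2\rceil .$$

By a volume comparison, every nonempty subset of $RB$ has a $\Delta^2$-net with at most $q$ points.

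A *recipe* is a probability vector in $\mathbb R^p$ with at most $n+1$ nonzero entries, all multiples of $1/d$. There are at most $(p(d+1))^{n+1}$ recipes. Given $p$ points of $RB$, each point of their convex hull is within $\Delta^2$ of the combination specified by some recipe. To see this, apply Carathéodory's theorem, round $n$ of the weights down, and add the remainder to the last weight. The error is at most $2nR/d$.

Put $h:=\lceil1/\Delta\rceil$, $\Lambda_k:=M(5h)^k$ and $m_k:=h^2(5h)^{2k}$. Then

$$\sqrt{m_k}\ge\Lambda_k/(M\Delta),\qquad \Lambda_k+4M\sqrt{m_k}\le\Lambda_{k+1}. \tag{17}$$

The network is a tree of *modules* on levels $0,\dots,K$. Each module is a group of agents, $p$ of which are designated as its outputs.

- The single module on level 0 has $p$ agents, all of them outputs. Their equations have no coupling terms. Their initial states form a $\Delta^2$-net of $X_0$, with repetitions allowed, and their disturbances are a fixed element of $W$.
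- A module on level $k<K$, with outputs $x_1,\dots,x_p$, has one child for each $q$-tuple of recipes $(\pi^1,\dots,\pi^q)$. For every $(l,\omega)\in\{1,\dots,q\}\times W_\Delta$, this child contains a chain (13) of length $m_k$, with disturbance $\omega$ and source $\xi=\sum_b\pi^l_bx_b$. The last agents of these $p$ chains are the outputs of the child.

The first agent of a chain has the coupling term $\sum_b\lambda\pi^l_b(x_b-y_1)$, so this is a static network of the form (5). All initial states lie in $X_0$, by convexity. None of the data depends on $f$, $G$, $U$ or the controls.

The outputs on level 0 are $M$-Lipschitz. By (17) and part 3 of Lemma 10, the outputs on level $k$ are $\Lambda_k$-Lipschitz under every control. Hence Lemma 10 applies to every chain.

**S2.** Fix any control. We select one module on each level, starting with level 0. Let $Z_k\subseteq RB$ be the convex hull of the outputs of the selected level-$k$ module at time $t_k$. For $k<K$, take a $\Delta^2$-net of $Z_k$, listed as $q$ points. Approximate each point by a recipe, and select the child belonging to this tuple of recipes.

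Let $z\in Z_k$ and $\omega\in W$. The selected child contains a chain, with source $\xi$ and disturbance $\omega'$, such that

$$\|\xi(t_k)-z\|\le2\Delta^2,\qquad\|\omega'-\omega\|\le\Delta .$$

The output of this chain at time $t_{k+1}$ belongs to $Z_{k+1}$. Part 2 of Lemma 10 provides $\nu\in U$ with

$$\operatorname{dist}\big(z+\Delta g(z,\nu,\omega),Z_{k+1}\big)\le2\Delta^2+L\Delta(2\Delta^2+\Delta)+(2+4L)M\Delta^2\le C_1\Delta^2,$$

where $C_1:=2+3L+(2+4L)M$. By part 1, at each time in $[t_k,t_{k+1}]$ some agent is within $(2+3M)\Delta$ of $z$. Thus every control yields sets with the following properties:

$$\begin{aligned}&Z_0,\dots,Z_K\text{ has Euler error }C_1\Delta,\qquad X_0\subseteq Z_0+\Delta B,\\ &Z_k\subseteq X^u(t)+(3+3M)\Delta B\qquad\text{for }t\in[t_k,t_{k+1}],\ k<K.\end{aligned} \tag{18}$$

The last inclusion has a spare margin of $\Delta$, which the next step uses.

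**S3.** Let $A_{ab}$ be the weights of the network from S1, and let $\omega_a$ be its disturbances. The network is acyclic, so its agents can be numbered $1,\dots,N$ such that $A_{ab}>0$ implies $b<a$.

Let $s$ be a large integer. Replace agent $a$ by a clique $\mathcal C_a$ with $s_a:=s^{N+1-a}$ vertices, each having the initial state and the disturbance of $a$. Whenever $A_{ab}>0$, join $\mathcal C_a$ to $s_a$ vertices of $\mathcal C_b$ by a simple $\lceil A_{ab}/\kappa\rceil$-regular bipartite graph, and keep exactly

$$e_{ab}:=\lceil A_{ab}s_a/\kappa\rceil$$

of its edges. Otherwise put $e_{ab}:=0$.

The resulting graph is simple. It is connected, because any two level-0 agents occur together in some recipe and every other agent is linked to an earlier one. Each vertex has at most $\bar d:=\sum_{a,b}\lceil A_{ab}/\kappa\rceil$ neighbors outside its clique.

Give all edges weight $\kappa$ and apply any control. Let $\bar x_a$ and $\bar u_a\in U$ be the mean state and mean control of $\mathcal C_a$. By (6), each $i\in\mathcal C_a$ satisfies

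$$\dot x_i=\kappa s_a(\bar x_a-x_i)+v_i,\qquad\|v_i\|\le M+2\kappa\bar dR .$$

Subtracting the mean of these equations and using $x_i(0)=\bar x_a(0)$ gives

$$\|x_i(t)-\bar x_a(t)\|\le\frac{2(M+2\kappa\bar dR)}{\kappa s}.$$

Averaging (5) over the clique therefore yields

$$\dot{\bar x}_a=g(\bar x_a,\bar u_a,\omega_a)+\sum_b\frac{\kappa(e_{ab}+e_{ba})}{s_a}(\bar x_b-\bar x_a)+O(1/s).$$

Here $\kappa e_{ab}/s_a=A_{ab}+O(1/s)$. Also $\kappa e_{ba}/s_a=O(1/s)$, since $e_{ba}>0$ implies $s_b\le s_a/s$. All implied constants depend only on $A,\kappa,L,M,R$.

The clique means thus solve the equations of the directed network, with controls $\bar u_a$, up to a residual $O(1/s)$. By Gronwall's inequality we can fix $s$, independently of the system and the control, so that the exact solution for agent $a$ stays within $\Delta$ of every vertex of $\mathcal C_a$ on $[0,T]$. Applying S2 to this exact solution proves (18) for the $\kappa$-graph network.

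**S4.** For either network, (18) and Corollary 9 give a regular tube with $Y(t)\subseteq X^u(t)+C_2\Delta B$, where $C_2$ depends only on $L,M,T$. Choosing $K:=\lceil T\max\{1,C_2/\epsilon\}\rceil$ proves (8).

The network of S1 has at most $(K+1)(p(d+1))^{(n+1)qK}$ modules, each with at most $pm_K$ agents. Consequently,

$$\ln N=O\big(qK\ln(2/\Delta)\big)=O(\epsilon^{-2n-2}).\qquad∎$$

## Appendix D. Proof of Theorem 5

Let $\operatorname{sat}$ denote the projection onto $[-1,1]$, and let $\varphi(t):=\operatorname{dist}(t,K^{-1}\mathbb Z)$. Consider the system with state $(\tau,y,z)$ given by

$$\dot\tau=1,\qquad\dot y=u,\qquad\dot z=\operatorname{sat}(y)\,w+\big|\,|\operatorname{sat}(y)|-\varphi(\tau)\big| .$$

Let $J(Y)$ be the largest value of $z$ on $Y(1)$. The assumptions hold with the stated constants, and $|y|\le1$ on $[0,1]$. The integral of $\varphi$ over each interval $I_k:=[(k-1)/K,k/K]$ is $1/(4K^2)$.

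**S1.** We compute $P^*$. With $u=0$, the disturbance has no effect. The resulting trajectory is an admissible singleton tube of cost $1/(4K)$.

Conversely, let $Y$ be admissible and $\epsilon>0$. Theorem 1 gives a locally Lipschitz feedback that keeps a single agent in $Y(t)+\epsilon B$. Apply the disturbance signal generated by $w=\operatorname{sat}(y/\epsilon)$. Then

$$\dot z\ge|y|-\epsilon+\big||y|-\varphi\big|\ge\varphi-\epsilon ,$$

so $J(Y)\ge1/(4K)-2\epsilon$. Hence $P^*=1/(4K)$.

**S2.** Fix any network with $N$ agents. Choose signs $\sigma_1,\dots,\sigma_K$, and give every agent the input $\sigma_k\dot\varphi$ on $I_k$. All agents then have $\tau_i=t$ and $y_i=\sigma_k\varphi(t)$ on $I_k$, and

$$\dot z_i=\sigma_k\varphi(t)w_i(t)+\sum_ja_{ij}(t)(z_j-z_i).$$

The transition matrices of this linear system are row-stochastic and do not depend on the signs. Therefore $z_i(1)=\sum_k\sigma_kb_{ik}$, with fixed coefficients $|b_{ik}|\le1/(4K^2)$.

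For independent uniform signs, the sub-Gaussian maximal inequality [20, Sect. 2.5] gives

$$\mathbb E\max_i\sum_k\sigma_kb_{ik}\le\sqrt{2\ln N}\,\max_i\Big(\sum_kb_{ik}^2\Big)^{1/2}\le\frac{\sqrt{2K\ln N}}{4K^2}.$$

Some choice of signs has cost at most this expectation, which proves the claim. ∎

## Appendix E. Proof of Theorem 6

Increase $L$ and $M$ so that Assumption 1 holds for both systems. The function $H$ of the perturbed system is $H(x,c)+\eta\|c\|$. Choose $r_0>0$ with $4r_0\le\epsilon$ and $4(L+1)r_0<\eta$.

**S1.** Let $1/\Delta$ and $T$ be positive integers. Build the $\kappa$-graph network of Appendix C for the perturbed system, and apply a control that keeps it in $F$. The constants in (18) and in Lemma 7 do not depend on $T$. We can therefore fix $\Delta\le r_0$, independently of $T$, so that the resulting map $Z$ has defect $\eta/2$ for the perturbed system and satisfies

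$$Z(t)\subseteq F+r_0B,\qquad X_0\subseteq Z(0)+r_0B .$$

Since $\|\nabla\delta\|=1$ in (12), the map $Z$ has defect $-\eta/2$ for (1).

**S2.** The nonempty compact subsets of $F+r_0B$ form a compact metric space. For $T$ large enough, there are thus integers $0\le\tau_1<\tau_2\le T$ with $d_{\rm H}(Z(\tau_1),Z(\tau_2))\le r_0/2$.

Choose a smooth nonincreasing function $r$ on $[0,\tau_2]$ with $r=2r_0$ on $[0,\tau_1]$, $r(\tau_2)=r_0$ and $\dot r\ge-2r_0$. Then $\dot r>Lr-\eta/2$. Lemma 8 with $\gamma=r_0/4$ gives a regular tube in $F+4r_0B$ such that

$$Y(\tau_2)\subseteq Z(\tau_2)+\tfrac54r_0B\subseteq Z(\tau_1)+\tfrac74r_0B\subseteq Y(\tau_1).$$

The last assertion of the theorem follows by applying part 2 of Theorem 1 on $[0,\tau_2]$ and then on each successive period. ∎
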